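# Dimension-free normal approximation and exact minimax power for many-sample tests of covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Wang and Yao proved the asymptotic normality of a statistic for testing that $q$ covariance matrices of size $p\times p$ are proportional. Their theorem requires $p,q\to\infty$, sample sizes comparable to $p$, bounded spectra, and independent components with eight moments. We replace it by a Berry–Esseen bound for the same statistic, valid under the null and every alternative, in every dimension and for arbitrary covariance matrices. The constant depends only on a condition on quadratic forms that involves $4+\varepsilon$ moments of the data. We also give a necessary and sufficient condition for the normal limit under the null. We then determine the exact local minimax power as $q\to\infty$. A studentized version of the statistic attains it, even with two observations per population. The normal approximation extends to the equality hypothesis.

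## 1. Introduction

Many multivariate procedures pool information across populations, and their validity depends on how the population covariance matrices are related. For $q$ populations in $\mathbb R^p$ with covariance matrices $\Sigma_1,\dots,\Sigma_q$ and sample sizes $n_1,\dots,n_q$, two basic hypotheses are (a) equality, $\Sigma_1=\dots=\Sigma_q$, and (b) proportionality, $\Sigma_i=w_i\Sigma$ with $w_i$ and $\Sigma$ unspecified. In genetic applications $q$ may be large, $p$ may far exceed the $n_i$, and a few eigenvalues may dominate each spectrum.

The related literature falls into three classes according to its tools.

(i) Work based on $U$-statistics treats a fixed number of populations. See Li and Chen (2012) for equality and Ahmad (2022) for proportionality.

(ii) Work based on likelihood ratios lets $q$ grow, but needs $p<n_i$. See Dette and Dörnemann (2020) and Dörnemann (2022).

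(iii) Work based on mixtures of alternatives establishes optimality for one population and a known null matrix. Cai and Ma (2013) found the minimax separation rate. Hansen, Ploberger and Tong (2026) found the power envelope under a Gaussian orthogonal ensemble (GOE) prior when $p\asymp n$.

The closest result is Theorem 2.4 of Mei, Wang and Yao (2024), hereafter MWY. They construct an unbiased estimator $U_p$ of a distance $M_p$ from proportionality and prove that $\sqrt q(U_p-M_p)/\sigma_p\to N(0,1)$. They assume independent components with eight moments, bounded spectra, $n_i\asymp p\to\infty$ and $q\to\infty$. Mei, Wang and Yao (2026) keep these assumptions in their test for the dimension of the span of the $\Sigma_i$.

The present paper strengthens the theorem of MWY in three ways.

1. Theorem 2.2 bounds the Kolmogorov distance for the same statistic, with a constant free of $p$, $q$, the $n_i$ and the $\Sigma_i$. Independent components are not assumed. With eight moments and balanced populations, the error is $O(q^{-1/2})$ whatever the dimension and spectrum. In the regime of MWY it is $O((pq)^{-1/2})$.
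2. Under the null, the spectral term in this bound decides exactly whether the limit is normal.
3. Theorem 2.6 gives the local minimax power, including the constant, and a test attaining it.

Technically, we work with individual observations instead of projecting on populations. The statistic is affine in each matrix $xx^{\mathsf T}$. A change of coordinates reduces it to a linear form plus a quadratic form, with a remainder controlled for all covariance matrices. We then use the exchangeable-pair inequality of Shao and Zhang (2019) and Zhang (2021), which Döbler (2023) also used for degenerate $U$-statistics. The lower bound uses a second-moment calculation, as in Cai and Ma, and a deformed GOE prior. To obtain the exact constant for bounded $n_i$, we take as least favourable null the one-observation marginal of the mixed alternative.

Section 2 treats proportionality and Section 3 treats equality. The proofs are in Appendices A–E.

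## 2. Testing of proportionality

### 2.1. Basic settings and assumptions

As in MWY, the populations $x_1,\dots,x_q$ have mean zero. We observe independent i.i.d. samples $x_{i1},\dots,x_{in_i}$, with $q\ge2$ and $n:=\min_i n_i\ge2$. Write $t_i=\operatorname{tr}\Sigma_i$.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices with $\langle A,B\rangle=\operatorname{tr}AB$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_s$ for $L^s$ norms. Let $d_{\rm K}(X)=\sup_z|\mathbb P(X\le z)-\Phi(z)|$.

With $\phi(A,B)=(\operatorname{tr}B)A-(\operatorname{tr}A)B$, set
$$D=\sum_{i<j}|\phi(\Sigma_i,\Sigma_j)|^2=p^2\binom q2M_p .$$
The problem is to test $H_0:D=0$ against $H_1:D>0$.

**Assumption 1.** For some $s\in(2,4]$ and $\kappa\ge1$, each $x_i$ has a finite moment of order $2s$, and for all $A\in\mathbb S$,
$$\|x_i^{\mathsf T}Ax_i-\operatorname{tr}A\Sigma_i\|_s\le\kappa\|x_i^{\mathsf T}Ax_i-\operatorname{tr}A\Sigma_i\|_2,\qquad \operatorname{Var}(|x_i|^2)\le\kappa^2t_i^2 .$$

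This places no restriction on $\Sigma_i$. It holds with $s=4$ and an absolute $\kappa$ for every centred log-concave law, since moments of quadratic polynomials are then equivalent (Carbery and Wright, 2001).

It also holds for $x_i=\Sigma_i^{1/2}z$ when $z$ has independent standardized entries with $\mathbb E|z_a|^{2s}\le K$ and $\mathbb Ez_a^4\ge1+1/K$. Indeed, Lemma A.1, applied separately to the diagonal and off-diagonal parts, gives
$$\|z^{\mathsf T}Az-\operatorname{tr}A\|_s\le C_K|A|, \tag{2.1}$$
and the bound on $\mathbb Ez_a^4$ gives $\operatorname{Var}(z^{\mathsf T}Az)\ge c_K|A|^2$. Corollary 2.3 below does not need that lower bound.

### 2.2. Unbiased estimation of the distance

For functions $f,g$ of an observation, let $\bar f_i$ be the mean over sample $i$, and let
$$[f,g]_i=\frac1{n_i(n_i-1)}\sum_{r\ne r'}f(x_{ir})g(x_{ir'}).$$
The product is an inner product when both factors are vectors. With $W=xx^{\mathsf T}$ and $\tau=|x|^2$, the statistic of MWY is given by
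$$F:=p^2\binom q2U_p=\sum_{i\ne j}\Big\{[W,W]_i[\tau,\tau]_j-\big\langle[\tau,W]_i,[\tau,W]_j\big\rangle\Big\}. \tag{2.2}$$

The standardized statistics below are unchanged by a common rescaling of the data, so we normalize $\sum_it_i^2=1$. Define
$$\Theta=\sum_it_i\Sigma_i,\qquad \Delta_i=\Sigma_i-t_i\Theta,\qquad\theta=\max_it_i^2 .$$
Then $\sum_it_i\Delta_i=0$ and $D=\sum_i|\Delta_i|^2$. The random vector
$$Z_i=\big(x_ix_i^{\mathsf T}-|x_i|^2\Theta,\ \sqrt D\,|x_i|^2\big)\in\mathbb S\oplus\mathbb R$$
has mean $\gamma_i=(\Delta_i,\sqrt D\,t_i)$. Let $\zeta_i=Z_i-\gamma_i$ and $\mathcal C_i=\operatorname{Cov}(Z_i)$, and put
$$m=\max_i\frac{\|\mathcal C_i\|}{n_i},\qquad H^2=\sum_i\frac{|\mathcal C_i|^2}{n_i^2}.$$

**Lemma 2.1.** *Under Assumption 1, $F-D=L+Q+R$, where*
$$L=2\sum_i\langle\gamma_i,\bar\zeta_i\rangle,\qquad Q=\sum_i(1-t_i^2)[\zeta,\zeta]_i-\sum_{i\ne j}t_it_j\langle\bar\zeta_i,\bar\zeta_j\rangle,$$
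*$\mathbb ER=0$, and $\|R\|_2^2\le C_\kappa\big(m^2\mathbf 1_{\{D>0\}}+\theta H^2/n\big)$.*

### 2.3. Test statistic and its normal approximation

By orthogonality, $\sigma^2:=\operatorname{Var}(L+Q)=\sum_iv_i$, where
$$v_i=\frac{4\langle\gamma_i,\mathcal C_i\gamma_i\rangle}{n_i}+\frac{2(1-t_i^2)^2|\mathcal C_i|^2}{n_i(n_i-1)}+2\sum_{j\ne i}\frac{t_i^2t_j^2\operatorname{tr}(\mathcal C_i\mathcal C_j)}{n_in_j}. \tag{2.3}$$
When $\sigma>0$, define
$$\omega=\max\Big\{\frac{\theta}{(1-\theta)^2},\ \max_i\frac{v_i}{\sigma^2}\Big\},\qquad\rho=\frac m\sigma .$$
The quantity $\omega$ measures the largest share of one population, and is of order $1/q$ when the populations are balanced. The quantity $\rho$ measures the largest contribution of one direction.

**Theorem 2.2.** *Suppose that Assumption 1 holds and $\sigma>0$.*

*(a) For all $p$, $q\ge2$, $n_i\ge2$ and all $\Sigma_1,\dots,\Sigma_q$,*
$$d_{\rm K}\Big(\frac{F-D}{\sigma}\Big)\le C_\kappa\Big\{\Big(\frac\omega n\Big)^{1-2/s}+\rho\Big\}. \tag{2.4}$$
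*In particular, this distance is at most $C'_\kappa\,\omega^{1-2/s}$.*

*(b) Consider a sequence of null models with fixed $(s,\kappa)$, $\limsup\theta<1$ and $\omega/n\to0$. Then $F/\sigma\to N(0,1)$ in law if and only if $\rho\to0$.*

The next result compares this with MWY. Its hypotheses refer to the matrices before normalization, and $\sigma_p^2$ is the variance in their Theorem 2.4.

**Corollary 2.3.** *Let $x_i=\Sigma_i^{1/2}z_i$, where $z_i$ has i.i.d. standardized entries whose absolute moment of order $2s$ is at most $K$, for some $s\in(2,4]$. Suppose that $\|\Sigma_i\|\le K$, that both the average and the second largest of the $t_i$ are at least $p/K$, and that $n_i\le Kn$ and $n\le Kp$. Then, for $p\ge p_0(K)$ and all $q\ge2$,*
$$d_{\rm K}\Big(\frac{F-D}\sigma\Big)\le\frac{C_K}{(nq)^{1-2/s}},\qquad d_{\rm K}\Big(\frac{\sqrt q(U_p-M_p)}{\sigma_p}\Big)\le C_K\Big\{\frac1{(nq)^{1-2/s}}+\frac1n+\frac1q\Big\}.$$

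For large $q$, the condition on the second largest trace follows from the others after enlarging $K$. Hence the corollary contains Theorem 2.4 of MWY, with the bounds in their assumptions read as uniform in $i$ and $p$, as in their proof.

**Example 2.1** (Spiked spectra). Let $x_i\sim N(0,w_i\Sigma)$ with comparable $w_i$, comparable $n_i$, and $\|\Sigma\|\le(1-c)\operatorname{tr}\Sigma$. Lemma A.4 gives
$$\omega\asymp\frac1q,\qquad\rho\asymp\frac{\|\Sigma\|^2}{\sqrt q\,\operatorname{tr}\Sigma^2}.$$
As $nq\to\infty$, the statistic $F/\sigma$ is therefore asymptotically standard normal exactly when $\|\Sigma\|^2=o(\sqrt q\operatorname{tr}\Sigma^2)$. □

**Remark 2.1.** For $s=4$, neither term of (2.4) can be dropped or raised to a higher power. Take Gaussian populations with $\Sigma_i=I_p$ and $n_i=n$.

If $n\to\infty$ with $p\ge2$ and $q$ fixed, the first term vanishes. The limit of $F/\sigma$ is a standardized chi-square variable with $(q-1)(p-1)(p+2)/2$ degrees of freedom. Its distance from the normal law is of order $1/(p\sqrt q)\asymp\rho$.

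If $p\to\infty$ with $n=2$ and $q$ fixed, then $\rho\to0$. The inner products of distinct observations, divided by $\sqrt p$, become independent normal variables. The limit is the standardization of $2(q-1)\chi^2_q-\chi^2_{2q(q-1)}$, with independent terms. By the one-term Edgeworth expansion, its distance from the normal law is of order $q^{-1/2}\asymp(\omega/n)^{1/2}$.

We do not claim that the exponent is optimal for $s<4$.

To obtain a test we estimate $\sigma_0^2:=\operatorname{Var}Q$. For this we ask that the populations be comparable.

**Assumption 2.** With $h^2=q^{-1}\sum_i|\mathcal C_i|^2>0$, there is a constant $K$ such that, for all $i$,
$$n_i\le Kn,\qquad t_i^2\le\min(K/q,\,1-1/K),\qquad|\mathcal C_i|+|\Delta_i|^2\le Kh .$$

This holds in Corollary 2.3 and in Example 2.1.

Number all observations by $k=1,\dots,N$, and let $T_i=[\tau,\tau]_i$. For $k\ne l$, define
$$\hat g_{kl}=\Big(\sum_{a=1}^N\tau_a\Big)^{-2}\sum_{a,b:\ a,b,k,l\text{ distinct}}\big\langle\phi(W_k,W_a),\phi(W_l,W_b)\big\rangle,$$
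with $0/0=0$. Put $\hat w_{kl}=\{\sum_{j\ne i}T_j\}^2/\{n_i(n_i-1)\}^2$ if $k$ and $l$ both belong to sample $i$. Put $\hat w_{kl}=T_iT_j/(n_in_j)^2$ if they belong to samples $i\ne j$. Finally, let
$$\hat\sigma^2=2\sum_{k\ne l}\hat w_{kl}\,\hat g_{kl}^2 .$$

**Proposition 2.4.** *Under Assumptions 1 and 2, if $nq\to\infty$, then $\hat\sigma=O_P(\sigma_0)$. If also $D=O(\sigma_0)$, then $\hat\sigma/\sigma_0\to1$ in probability.*

With $z_\alpha=\Phi^{-1}(1-\alpha)$, the proposed test rejects $H_0$ when
$$F>z_\alpha\hat\sigma. \tag{2.5}$$

### 2.4. Power of the proposed test

**Theorem 2.5.** *Under Assumptions 1 and 2, suppose that $nq\to\infty$ and $m/\sigma_0\to0$. Both conditions hold whenever $q\to\infty$. Then, under $H_0$ and under $H_1$,*
$$\mathbb P(F>z_\alpha\hat\sigma)=\Phi(D/\sigma_0-z_\alpha)+o(1).$$

We now show that this power cannot be improved in the worst case. Let $q\to\infty$, and let $p$ and the sample sizes depend on $q$, with $2\le n\le n_i\le Kn$. Consider null matrices $\Sigma_i^0=t_i^0\Theta_0$, where $\operatorname{tr}\Theta_0=1$, $\sum_i(t_i^0)^2=1$ and $0<t_i^0\le\sqrt{K/q}$. Assume that
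$$\|\Theta_0\|\le1-\frac1K,\qquad\frac{\|\Theta_0\|}{|\Theta_0|^2}=o\big((n^2q)^{1/3}\big). \tag{2.6}$$
The ratio in (2.6) is bounded, in every dimension, under the spectral assumption of MWY. It is also at most $\sqrt p$, so the second condition holds for every spectrum when $p=O(n)$.

Let $\sigma_\circ$ be the value of $\sigma_0$ for the populations $N(0,\Sigma_i^0)$. Take any $\delta\to0$ with $\delta\ge q^{-1/12}$. For $b>0$, let $\mathcal A_b$ be the set of centred Gaussian models with
$$(1-\delta)\Sigma_i^0\preceq\Sigma_i\preceq(1+\delta)\Sigma_i^0\ \text{ for all }i,\qquad\sum_{i<j}|\phi(\Sigma_i,\Sigma_j)|^2\ge b\,\sigma_\circ .$$
A sequence of tests has *asymptotic level $\alpha$* if its rejection probability has upper limit at most $\alpha$ along every sequence of null models that satisfies Assumptions 1 and 2 with fixed constants.

**Theorem 2.6.** *Fix $b>0$ and $\alpha\in(0,1)$. Every sequence of tests $\varphi$ of asymptotic level $\alpha$ satisfies*
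$$\limsup_{q\to\infty}\ \inf_{\mathcal A_b}\mathbb E\varphi\le\Phi(b-z_\alpha).$$
*For the test (2.5), the infimum converges to $\Phi(b-z_\alpha)$. If $n\to\infty$, the inequality also holds for tests whose level is controlled only at the single Gaussian null $(N(0,\Sigma_i^0))_{i\le q}$.*

**Example 2.2** (Spherical null). Take $\Sigma_i^0=I_p$ before normalization, and $n_i=n$. For arbitrary $p\ge2$ and $n\ge2$, the local minimax power tends to $\Phi(b-z_\alpha)$ at the separation
$$M_p\sim4b\sqrt{\frac{(p-1)(p+2)}{q\,n(n-1)}}.\qquad\square$$

## 3. Testing of equality

For the equality hypothesis, MWY estimate $m_p=\binom q2^{-1}\sum_{i<j}|\Sigma_i-\Sigma_j|^2$ by
$$V_p=\binom q2^{-1}\sum_{i<j}\big\{[W,W]_i+[W,W]_j-2\langle\bar W_i,\bar W_j\rangle\big\}.$$

**Theorem 3.1.** *Define $\gamma_i,\mathcal C_i,\sigma,\omega,\rho$ as in Section 2, with $t_i$ replaced by $q^{-1/2}$ and $Z_i$ by $x_ix_i^{\mathsf T}-q^{-1}\sum_j\Sigma_j$. Under Assumption 1 with its second inequality omitted, both parts of Theorem 2.2 hold with $(q-1)(V_p-m_p)/2$ in place of $F-D$. In part (b), the null hypothesis is equality.*

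## Appendix A. Auxiliary lemmas

Let $Y_1,\dots,Y_N$ be independent centred random vectors in finite-dimensional Euclidean spaces. Let $s\in(2,4]$, and let $\mathcal K_k$ be non-negative operators with
$$\|\langle a,Y_k\rangle\|_s^2\le\langle a,\mathcal K_ka\rangle\quad\text{for all }a. \tag{A.1}$$
A polynomial $P$ is *multi-affine* if it is affine in each $Y_k$. Its $L^2$ norm depends only on the covariances of the $Y_k$. Let $\|P\|_*$ be its $L^2$ norm when the $Y_k$ are replaced by independent $N(0,\mathcal K_k)$ vectors.

Write $\mathbb E_k$ for integration over the $k$th variable, and $\partial_k=I-\mathbb E_k$. These are commuting orthogonal projections in $L^2$.

The first lemma is the classical hypercontractive induction; compare Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma A.1.** *If $P$ is multi-affine of degree at most $d$, then $\|P\|_s^2\le3^d\|P\|_*^2$.*

*Proof.* Write $P=P_0+\langle P_1,Y_N\rangle$, where $P_0$ and $P_1$ do not involve $Y_N$. We use the inequality $\|U+V\|_s^2\le\|U\|_s^2+(s-1)\|V\|_s^2$, valid when $\mathbb E(V|U)=0$ (Rio, 2009). With (A.1) and Minkowski's inequality in $L^{s/2}$, it gives
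$$\|P\|_s^2\le\|P_0\|_s^2+3\sum_a\|(\mathcal K_N^{1/2}P_1)_a\|_s^2 .$$
Since $P_1$ has degree at most $d-1$, induction on $N$ finishes the proof. ∎

**Lemma A.2.** *Let $u_k$ be $\mathbb R^2$-valued functions of $N$ independent variables, with $\|u_k\|_s^2+\sum_{l\ne k}\|\partial_lu_k\|_s^2\le J_k$. Let $\psi(a,b)$ be $ab$ or $|a|b$. Then*
$$\mathbb E\Big|\sum_k\partial_k\psi(u_k)\Big|\le CJ,\qquad J=\Big(\sum_kJ_k^{s/2}\Big)^{2/s}.$$

*Proof.* Let $\psi^t$ be $\psi$ with both arguments clipped to $[-t,t]$, and set $\psi_k=\psi^t(u_k)$. Since $|\psi(u)-\psi^t(u)|\le t^{2-s}|u|^s$, clipping changes the sum by at most $2t^{2-s}J^{s/2}$ in $L^1$. Also $\|\psi_k\|_2^2\le t^{4-s}J_k^{s/2}$, and
$$|\psi^t(u)-\psi^t(u')|^2\le4t^{4-s}(|u|\vee|u'|)^{s-2}|u-u'|^2 .$$
Hölder's inequality now yields
$$\|\partial_l\psi_k\|_2^2\le\|\psi^t(u_k)-\psi^t(\mathbb E_lu_k)\|_2^2\le Ct^{4-s}J_k^{s/2-1}\|\partial_lu_k\|_s^2 .$$
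For $k\ne l$,
$$\mathbb E(\partial_k\psi_k\,\partial_l\psi_l)=\mathbb E(\partial_k\partial_l\psi_k\ \partial_k\partial_l\psi_l)\le\|\partial_l\psi_k\|_2\|\partial_k\psi_l\|_2 .$$
Hence $\|\sum_k\partial_k\psi_k\|_2^2\le Ct^{4-s}J^{s/2}$. Take $t=\sqrt J$. ∎

**Lemma A.3.** *Let $P=L+Q+R$ be a sum of centred multi-affine polynomials of degree at most four, with $\|L+Q\|_2=1$. Express each $Y_k$ as a linear image of a centred vector $y_k$ with identity covariance. Suppose that $L=\langle a,y\rangle$ and $Q=\langle y,My\rangle$, where $M$ is symmetric with zero diagonal blocks. Then*
$$d_{\rm K}(P)\le C\big(J+\|M\|+\|R\|_*\big),\qquad J=\Big(\sum_k\|\partial_k(L+Q)\|_*^s\Big)^{2/s}.$$

*Proof.* We may assume that $\|R\|_*$ is below a small absolute constant. By Lemma A.1, $\|P\|_2=1+O(\|R\|_*)$.

We use Theorem 4.1 of Zhang (2021). Let $(X,X')$ be exchangeable, let $U=U(X)$ be standardized, and put $U'=U(X')$. If $V$ is antisymmetric in $(X,X')$ and $\mathbb E(V|X)=\lambda U$, then
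$$d_{\rm K}(U)\le\mathbb E\Big|1-\frac{\mathbb E\{V(U-U')\mid U\}}{2\lambda}\Big|+\frac1\lambda\mathbb E\big|\mathbb E\{|V|(U-U')\mid U\}\big| .$$

Let $\nabla_kf$ be $f$ minus its value after $Y_k$ is replaced by an independent copy $Y_k'$. Let $G=\sum_dP_d/d$, where $P_d$ is the homogeneous part of degree $d$, so that $\sum_k\partial_kG=P$. Resample a uniformly chosen coordinate $I$, and take $U=P/\|P\|_2$, $V=\nabla_IG/\|P\|_2$ and $\lambda=1/N$. This gives
$$d_{\rm K}(P)\le C\Big\{\mathbb E|1-T(G,P)|+\mathbb E\Big|\sum_k|\nabla_kG|\nabla_kP\Big|+\|R\|_*\Big\}, \tag{A.2}$$
where $T(G,P)=\frac12\sum_k\mathbb E(\nabla_kG\,\nabla_kP\mid Y)$.

*The second term.* Apply Lemma A.2 to the variables $(Y_k,Y'_k)$, with $u_k=(\nabla_kG,\nabla_kP)$. By antisymmetry, $\mathbb E_k(|\nabla_kG|\nabla_kP)=0$. Since $\sum_{l\ne k}\|\partial_l\partial_kP\|_*^2\le3\|\partial_kP\|_*^2$, Lemma A.1 allows $J_k=C\|\partial_kP\|_*^2$. Since $\sum_k\|\partial_kR\|_*^2\le4\|R\|_*^2$, the second term of (A.2) is at most $C(J+\|R\|_*^2)$.

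*The first term.* The form $T$ is bilinear, and $\mathbb E|T(f,g)|\le4\|f\|_2\|g\|_2$ in degree at most four. At a cost $C\|R\|_*$, we may therefore replace $(G,P)$ by $(G',P')=(L+Q/2,L+Q)$. Now
$$T(G',P')=\frac12\sum_k\partial_k(\partial_kG'\,\partial_kP')+|a|^2+3\langle Ma,y\rangle+2\langle y,M^2y\rangle .$$
The first sum has $L^1$ norm at most $CJ$, by Lemma A.2. The remaining terms have mean $|a|^2+2\operatorname{tr}M^2=1$.

The linear term has standard deviation at most $3\|M\|$. The part of $\langle y,M^2y\rangle$ outside the diagonal blocks has variance at most $2\operatorname{tr}M^4\le\|M\|^2$. The diagonal terms
$$\langle y_k,(M^2)_{kk}y_k\rangle=\tfrac14\mathbb E\{(\partial_kQ)^2\mid y_k\}$$
are independent, with $L^{s/2}$ norms at most $C\|\partial_kQ\|_*^2$. By the von Bahr–Esseen inequality, their centred sum has $L^1$ norm at most $CJ$. ∎

**Lemma A.4.** *Let $\Theta_0\succeq0$ have trace one and $\|\Theta_0\|\le1-1/K$. Define the self-adjoint operator*
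$$\mathcal JA=\Theta_0^{1/2}A\Theta_0^{1/2}-\langle A,\Theta_0\rangle\Theta_0$$
*on $\mathbb S$. For $z\sim N(0,I_p)$ and $x=\Theta_0^{1/2}z$, the matrix $xx^{\mathsf T}-|x|^2\Theta_0=\mathcal J(zz^{\mathsf T})$ has mean zero and covariance $\mathcal C=2\mathcal J^2$. Moreover, with implied constants depending only on $K$,*
$$|\mathcal C|\asymp|\Theta_0|^2,\qquad\|\mathcal C\|\asymp\|\Theta_0\|^2,\qquad|\mathcal JA|\le2\|A\|\,|\Theta_0| .$$

*Proof.* The first claim follows from $\mathcal JI=0$ and $\operatorname{Var}(z^{\mathsf T}Az)=2|A|^2$. The upper bounds on $\mathcal C$ follow from $|\Theta_0|^2\le\|\Theta_0\|\le1$ and
$$\langle A,\mathcal CA\rangle\le4\operatorname{tr}(A\Theta_0A\Theta_0)+4|\Theta_0|^2\langle A,\Theta_0\rangle^2 .$$
For the lower bounds, take $\Theta_0=\operatorname{diag}(\lambda_a)$. In the standard orthonormal basis of $\mathbb S$, the diagonal entry of $\mathcal C$ indexed by $a<b$ is $2\lambda_a\lambda_b$. The entry indexed by $a=b$ is at least $2\lambda_a^2(1-\lambda_a)^2$.

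The last inequality follows from $|\Theta_0^{1/2}A\Theta_0^{1/2}|\le|A\Theta_0|$ and $|\langle A,\Theta_0\rangle|\le\|A\|$. ∎

## Appendix B. Proof of Lemma 2.1

The two terms of (2.2) indexed by $\{i,j\}$ add up to the average of
$$\langle\phi(W_{ir},W_{jk}),\phi(W_{ir'},W_{jk'})\rangle\quad\text{over }r\ne r',\ k\ne k'.$$
With $X=W-\tau\Theta$, we have $\phi(W,W')=\tau'X-\tau X'$. So $W$ may be replaced by $X$ in (2.2).

In population $i$, write $X=\Delta_i+\xi$ and $\tau=t_i+\eta$, so that $\zeta=(\xi,\sqrt D\eta)$. Then
$$[X,X]_i=|\Delta_i|^2+a_i,\qquad[\tau,\tau]_i=t_i^2+u_i,\qquad[\tau,X]_i=t_i\Delta_i+b_i,$$
where
$$a_i=2\langle\Delta_i,\bar\xi_i\rangle+[\xi,\xi]_i,\qquad u_i=2t_i\bar\eta_i+[\eta,\eta]_i,$$
$$b_i=t_i\bar\xi_i+c_i,\qquad c_i=\bar\eta_i\Delta_i+[\eta,\xi]_i .$$
Using $\sum_it_i\Delta_i=0$, we obtain
$$F-D=\sum_i\big\{(1-t_i^2)a_i+(D-|\Delta_i|^2)u_i+2t_i\langle\Delta_i,b_i\rangle\big\}+\sum_{i\ne j}\big(a_iu_j-\langle b_i,b_j\rangle\big).$$
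The linear terms add up to $L$. Subtracting $L+Q$ leaves $R=R_1+R_2+R_3+R_4$, with the centred terms
$$R_1=\sum_i\big\{(Dt_i^2-|\Delta_i|^2)[\eta,\eta]_i+2t_i\langle\Delta_i,[\eta,\xi]_i\rangle\big\},\qquad R_2=D\sum_{i\ne j}t_it_j\bar\eta_i\bar\eta_j,$$
$$R_3=\sum_{i\ne j}a_iu_j,\qquad R_4=-\sum_{i\ne j}\langle2t_i\bar\xi_i+c_i,c_j\rangle .$$

Let $e_i^2=\operatorname{Var}\eta_i$ and $\mathcal X_i=\operatorname{Cov}\xi_i$. Then
$$e_i\le\kappa t_i,\qquad De_i^2\le n_im,\qquad\|\mathcal X_i\|\le n_im,\qquad|\mathcal X_i|\le|\mathcal C_i| .$$
We use two consequences of orthogonality. For centred scalar $f,g$, we have $\|[f,g]_i\|_2\le2\|f\|_2\|g\|_2/n_i$. For centred pairs $(\alpha_i,\beta_i)$ that are independent across $i$,
$$\Big\|\sum_{i\ne j}\langle\alpha_i,\beta_j\rangle\Big\|_2^2\le2\operatorname{tr}\Big\{\sum_i\operatorname{Cov}\alpha_i\ \sum_j\operatorname{Cov}\beta_j\Big\}. \tag{B.1}$$

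If $D=0$, then $R_1=R_2=0$. Otherwise $e_i^2/n_i\le m/D$, and
$$\|R_1\|_2^2\le\frac{Cm^2}{D^2}\sum_i(Dt_i^2+|\Delta_i|^2)^2+\frac{Cm^2}{D}\sum_i|\Delta_i|^2\le Cm^2,\qquad\|R_2\|_2^2\le2m^2 .$$

Next,
$$\sum_i\operatorname{Var}a_i\le4Dm+4H^2,\qquad\sum_j\operatorname{Var}u_j\le C_\kappa\sum_j\frac{t_j^2e_j^2}{n_j}\le C_\kappa\min\Big(\frac mD,\frac\theta n\Big),$$
where $m/D=\infty$ if $D=0$. By (B.1), $R_3$ satisfies the claimed bound.

Finally, let $\mathcal P=\sum_it_i^2\mathcal X_i/n_i$ and $\mathcal P'=\sum_ie_i^2\,\Delta_i\otimes\Delta_i/n_i$. Then
$$\|\mathcal P\|\le m,\qquad|\mathcal P|^2\le\theta H^2,\qquad\operatorname{tr}\mathcal P'\le m\mathbf 1_{\{D>0\}},\qquad\sum_j\operatorname{Cov}c_j\preceq C_\kappa(\mathcal P'+\mathcal P/n).$$
By (B.1), $\|R_4\|_2^2\le C_\kappa\operatorname{tr}\{(\mathcal P+\mathcal P')(\mathcal P'+\mathcal P/n)\}$, which gives the claimed bound. ∎

The proof did not use that $W$ has rank one. It applies to any independent centred symmetric matrices $Y_{ir}$, identically distributed within samples, in place of $W_{ir}-\Sigma_i$, provided that $\operatorname{Var}(\operatorname{tr}Y_{ir})\le\kappa^2t_i^2$.

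## Appendix C. Proofs in Section 2.3

### C.1. Proof of Theorem 2.2

(a) The polynomials $L,Q,R$ are multi-affine in $Y_{ir}=W_{ir}-\Sigma_i$. Condition (A.1) holds with $\mathcal K_{ir}=\kappa^2\operatorname{Cov}Y_{ir}$, so $\|\cdot\|_*\le\kappa^4\|\cdot\|_2$ in degree at most four. We apply Lemma A.3 to $(F-D)/\sigma$, and may assume that $\omega/n\le1$.

By symmetry within each sample,
$$\|\partial_{ir}(L+Q)\|_2^2\le\frac{2v_i}{n_i}\le\frac{2\sigma^2\omega}{n},\qquad\sum_{i,r}\|\partial_{ir}(L+Q)\|_2^2\le2\sigma^2. \tag{C.1}$$
Hence $J\le C_\kappa(\omega/n)^{1-2/s}$.

Since $\sum_it_i^2=1$, the Cauchy–Schwarz inequality gives, for every value of $y$,
$$|Q|\le2\sum_in_i^{-1}\sum_r|\zeta_{ir}|^2\le2m|y|^2 .$$
Thus $\|M\|\le2\rho$.

By (2.3), $\sigma^2\ge2(1-\theta)^2H^2$. Lemma 2.1 therefore gives
$$\|R\|_2^2\le C_\kappa\sigma^2\big(\rho^2\mathbf 1_{\{D>0\}}+\omega/n\big). \tag{C.2}$$
This proves (2.4). If $\omega\le1$, then $\theta\le1/2$, and (2.3) gives $\rho^2\le2\omega$. The second claim follows.

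(b) Sufficiency follows from (a). For necessity, note that $L=0$, and that $R/\sigma\to0$ in $L^2$ by (C.2).

In $Q/\sigma$, replace the $Y_{ir}$ one at a time by Gaussian vectors with the same covariance. Every intermediate family satisfies (A.1) with $\max(\kappa^2,3)\operatorname{Cov}Y_{ir}$. Let $s'=\min(s,3)$, and let $f$ have three bounded derivatives. The first two Taylor terms match in each replacement. By Lemma A.1 and (C.1), the total change in $\mathbb Ef(Q/\sigma)$ is at most
$$C\sum_{i,r}\big(\|\partial_{ir}Q\|_2/\sigma\big)^{s'}\le C(\omega/n)^{s'/2-1}\to0 .$$

The Gaussian version is $\sum_j\lambda_j(g_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $M$ and the $g_j$ are independent standard normal variables. Its moments of every order are bounded. If it converges to $N(0,1)$, its fourth cumulant $48\sum_j\lambda_j^4$ tends to zero, so $\|M\|\to0$. The principal block of $M$ belonging to sample $i$ has norm $(1-t_i^2)\|\mathcal C_i\|/(n_i\sigma)$. Hence $(1-\theta)\rho\le\|M\|\to0$. ∎

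### C.2. Proof of Corollary 2.3

Put $\mu=1/(p\sqrt q)$. After normalization, the hypotheses give
$$\|\Sigma_i\|\le C\mu,\quad\theta\le\min(C/q,1-c),\quad|\Theta|^2+D=\sum_i|\Sigma_i|^2\le C/p,\quad|\gamma_i|^2\le C\mu^2p .$$
The map $Y\mapsto\zeta=(Y-\Theta\operatorname{tr}Y,\sqrt D\operatorname{tr}Y)$ is therefore the inclusion plus a rank-one map of bounded norm.

Let $\mathcal G_iA=2\Sigma_iA\Sigma_i$, and let $\nu_{4,i}$ be the fourth moment of the entries of $z_i$. We have
$$\operatorname{Var}(x_i^{\mathsf T}Ax_i)=\langle A,\mathcal G_iA\rangle+(\nu_{4,i}-3)\sum_a(\Sigma_i^{1/2}A\Sigma_i^{1/2})_{aa}^2 .$$
So $\mathcal C_i$ differs from $\mathcal G_i\oplus0$ by an operator of rank at most $p+2$ and norm $O(\mu^2)$. It follows that
$$|\mathcal C_i|^2=2|\Sigma_i|^4+O(\mu^4p). \tag{C.3}$$
Since $\sum_i|\Sigma_i|^4\ge\sum_it_i^4/p^2\ge q\mu^4p^2$, we get $\sigma^2\ge cq\mu^4p^2/n^2$ for $p\ge p_0$.

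By (2.1), condition (A.1) holds with $\mathcal K_{ir}=C\mathcal G_i$. Mark with a star the quantities computed with these covariances. Then $\|\mathcal C_i^*\|\le C\mu^2$, $|\mathcal C_i^*|\le C\mu^2p$ and $e_i^*\le Ct_i$. Using $n\le Kp$, we obtain
$$v_i^*\le C\sigma^2/q,\qquad m\le m^*\le C\sigma/(p\sqrt q),\qquad H^*\le C\sigma .$$
As in (C.1), $\|\partial_{ir}(L+Q)\|_*^2\le C\sigma^2/(nq)$. The last paragraph of Appendix B gives $\|R\|_*^2\le C\sigma^2/(nq)$. Lemma A.3, with $\|M\|\le2m/\sigma$, proves the first bound.

For the second bound, let $\Gamma_i$ be half the gradient of $\sum_{j<k}|\phi(\Sigma_j,\Sigma_k)|^2$ with respect to $\Sigma_i$. The linear part of $F$ is $L=2\sum_i\langle\Gamma_i,\bar Y_i\rangle$. Differentiation gives $\Gamma_i=(q-1)p^2\Gamma_{i,p}$ in the notation of MWY. Their variance formula thus reads
$$\frac{p^4}q\binom q2^2\sigma_p^2=\operatorname{Var}L+4\sum_i\frac{(1-t_i^2)^2|\Sigma_i|^4}{n_i^2}.$$
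By (2.3) and (C.3), this equals $\sigma^2\{1+O(1/p+1/n+1/q)\}$. Since $1/p\le K/n$, the second bound follows. ∎

### C.3. Proof of Proposition 2.4

Assumption 2 gives $\sigma_0^2\asymp qh^2/n^2$ and $D\le Kqh$. Let $w_{kl}$ be $\hat w_{kl}$ with each $T_i$ replaced by $t_i^2$. Then $\sigma_0^2=2\sum_{k\ne l}w_{kl}\mathbb E\langle\zeta_k,\zeta_l\rangle^2$.

Set $\bar w_{kl}=n^{-4}$ within a sample and $\bar w_{kl}=q^{-1}n^{-4}$ between samples. Then $w_{kl}\le C\bar w_{kl}$, and the row sums of $\bar w$ are $O(n^{-3})$.

*The weights.* By Lemma A.1, $\|T_i-t_i^2\|_s\le C/(q\sqrt n)$. Hence
$$\max_i|T_i-t_i^2|=O_P(q^{1/s-1}n^{-1/2})=o_P(q^{-1/2}),\qquad\sum_i(T_i-t_i^2)=o_P(1).$$
It follows that $\max_{k\ne l}|\hat w_{kl}-w_{kl}|/\bar w_{kl}=o_P(1)$.

*The kernel.* Let $\bar t=N^{-1}\sum_a\mathbb E\tau_a$. Then $\bar t\asymp q^{-1/2}$, and $\sum_a\tau_a/(N\bar t)\to1$ in probability. So, up to a common factor $1+o_P(1)$, $\hat g_{kl}$ equals
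$$g_{kl}=\frac1{(N\bar t)^2}\sum_{a,b}\big\{\tau_a\tau_b\langle X_k,X_l\rangle-\tau_a\tau_l\langle X_k,X_b\rangle-\tau_k\tau_b\langle X_a,X_l\rangle+\tau_k\tau_l\langle X_a,X_b\rangle\big\},$$
where the four indices are distinct.

Put $\varepsilon^2=1/N+D/(qh)$. The second-moment operator of $X_k$ has Hilbert–Schmidt norm $O(h)$. That of $N^{-1}\sum_bX_b$, summed over any index set, has norm $O(h\varepsilon^2)$. Thus $\|\langle X_k,N^{-1}\sum_bX_b\rangle\|_2\le Ch\varepsilon$ whenever the sum omits $k$. Since $\|\tau_a\|_2\le C\bar t$, independence bounds the last three terms of $g_{kl}$ by $Ch\varepsilon$ in $L^2$. The first term is $\langle X_k,X_l\rangle$ times an independent factor within $CN^{-1/2}$ of $1$ in $L^2$.

For $k$ in sample $i$ and $l$ in sample $j$, expansion gives
$$\|\langle X_k,X_l\rangle-\langle\zeta_k,\zeta_l\rangle\|_2^2\le Ch(|\Delta_i|^2+|\Delta_j|^2)+CD^2/q^2 .$$
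Summing these bounds, we obtain
$$\mathbb E\sum_{k\ne l}\bar w_{kl}\big(g_{kl}-\langle\zeta_k,\zeta_l\rangle\big)^2\le C\sigma_0^2\varepsilon^2 .$$

*The law of large numbers.* By Lemma A.1, the variables $\langle\zeta_k,\zeta_l\rangle^2/h^2$ are bounded in $L^{s/2}$. The weights $h^2w_{kl}/\sigma_0^2$ have row sums $O(1/N)$. Truncating the variables at level $A$ changes their weighted sum by $O(A^{1-s/2})$ in $L^1$. The truncated sum has variance $O(A^2/N)$, because disjoint pairs are independent. Hence $2\sum_{k\ne l}w_{kl}\langle\zeta_k,\zeta_l\rangle^2/\sigma_0^2\to1$ in probability.

The three steps give $\hat\sigma/\sigma_0=1+o_P(1)+O_P(\varepsilon)$. Here $\varepsilon$ is always bounded. If $D=O(\sigma_0)$, then $D/(qh)=O(1/(n\sqrt q))$, so $\varepsilon\to0$. ∎

## Appendix D. Proofs in Section 2.4

### D.1. Proof of Theorem 2.5

Assumption 2 gives $m/\sigma_0\le Cq^{-1/2}$, which proves the assertion about $q\to\infty$. Moreover,
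$$\sigma^2-\sigma_0^2=\operatorname{Var}L\le4m\sum_i|\gamma_i|^2=8mD=o(D\sigma_0).$$
Passing to a subsequence, suppose that $D/\sigma_0\to b\in[0,\infty]$.

If $b<\infty$, then $\sigma/\sigma_0\to1$, $\omega\le C/q+o(1)$ and $\rho\to0$. Theorem 2.2 and Proposition 2.4 give the limit $\Phi(b-z_\alpha)$.

If $b=\infty$, then $\|F-D\|_2\le C\sigma=o(D)$ by (C.2), and $\hat\sigma=o_P(D)$. The power therefore tends to one. ∎

### D.2. Proof of Theorem 2.6

Let $\mathcal J$ and $\mathcal C$ be as in Lemma A.4, and let $\nu_i=\binom{n_i}2$. By (2.3),
$$\sigma_\circ^2\sim|\mathcal C|^2\sum_i(t_i^0)^4/\nu_i .$$
All estimates below are uniform in $i$.

**Step 1: the power of (2.5).** Take any sequence of models in $\mathcal A_b$. Normalization changes the scale by a factor $1+O(\delta)$. In the Loewner order, $\Sigma_i=(1+O(\delta))t_i^0\Theta_0$ and $\Theta=(1+O(\delta))\Theta_0$. Hence
$$|\Delta_i|=O(\delta)\,t_i^0|\Theta_0|,\qquad|\Theta-\Theta_0|+\sqrt D=O(\delta)|\Theta_0| .$$

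Split $Z_i=U+V$, with $U=(x_ix_i^{\mathsf T}-|x_i|^2\Theta_0,0)$ and $V=|x_i|^2(\Theta_0-\Theta,\sqrt D)$. The Gaussian variance $2\operatorname{tr}(A\Sigma A\Sigma)$ is monotone in $\Sigma$, so $\operatorname{Cov}U=(1+O(\delta))(t_i^0)^2\mathcal C$ in the Loewner order. By Lemma A.4, $|\operatorname{Cov}V|=O(\delta^2)(t_i^0)^2|\mathcal C|$. Apply
$$\operatorname{Cov}(U+V)\preceq(1+\delta)\operatorname{Cov}U+(1+1/\delta)\operatorname{Cov}V,$$
and the same inequality to $U=Z_i-V$. This gives $|\mathcal C_i|\sim(t_i^0)^2|\mathcal C|$.

Thus Assumptions 1 and 2 hold, and $\sigma_0\sim\sigma_\circ$. By Theorem 2.5, the power has lower limit at least $\Phi(b-z_\alpha)$, and the test has asymptotic level $\alpha$. It remains to prove the inequality for arbitrary tests.

**Step 2: a prior on the alternatives.** Fix $b'>b$, and put
$$\vartheta_i=\frac{b'(t_i^0)^2|\mathcal C|}{\nu_i\sigma_\circ}\le\frac C{n\sqrt q},\qquad\beta_i=\sqrt{\nu_i}\,\vartheta_i .$$
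Then $\sum_i\beta_i^2\to b'^2$ and $\max_i\beta_i=O(q^{-1/2})$.

Let the $G_i$ be independent standard Gaussian vectors in $\mathbb S$, and let $B_i=2(\vartheta_i/|\mathcal C|)^{1/2}\mathcal JG_i$. Chevet's inequality gives $\mathbb E\|\Theta_0^{1/2}G_i\Theta_0^{1/2}\|\le2\|\Theta_0\|^{1/2}$. By (2.6),
$$\mathbb E\|B_i\|\le C\big(\vartheta_i\|\Theta_0\|/|\Theta_0|^2\big)^{1/2}=o(\vartheta_i^{1/6}).$$
Choose $\varepsilon\to0$ so slowly that each event $\{\|B_i\|\le\delta_i\}$, with $\delta_i=\varepsilon\vartheta_i^{1/6}$, has probability $1-o(1)$. From now on, $G_i$ is conditioned on this convex symmetric event. By the equivalence of Gaussian moments,
$$\mathbb E|\mathcal JB_i|^2\sim\vartheta_i|\mathcal C|,\qquad\mathbb E|\mathcal JB_i|^4=O(\vartheta_i^2|\mathcal C|^2). \tag{D.1}$$

Set $\Sigma_i=t_i^0\Theta_0^{1/2}(I+B_i)\Theta_0^{1/2}$. Eventually $\delta_i\le\delta$, so the Loewner bounds defining $\mathcal A_b$ hold. Let $t_i=\operatorname{tr}\Sigma_i=t_i^0(1+O(\delta))$ and $\Psi_i=\Sigma_i-t_i\Theta_0=t_i^0\mathcal JB_i$. Then
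$$\sum_{i<j}|\phi(\Sigma_i,\Sigma_j)|^2=\Big(\sum_it_i^2\Big)\sum_i|\Psi_i|^2-\Big|\sum_it_i\Psi_i\Big|^2 .$$
By (D.1) and Chebyshev's inequality, $\sum_i|\Psi_i|^2/\sigma_\circ\to b'$ in probability. The last term is $o_P(\sigma_\circ)$, because
$$\mathbb E\Big|\sum_it_i^0\Psi_i\Big|^2=O(\sigma_\circ/q),\qquad\Big|\sum_i(t_i-t_i^0)\Psi_i\Big|^2\le C\delta^2\sum_i|\Psi_i|^2 .$$
So the prior probability of $\mathcal A_b$ tends to one.

**Step 3: the null model.** Write an observation of population $i$ as $(\Sigma_i^0)^{1/2}z$. We may let the test observe $z$. Under the mixed alternative, one matrix $B_i$ is drawn for the whole sample, and the $z$'s are $N(0,I+B_i)$. Define $\mathbb P_0$ by drawing a fresh copy of $B_i$ for each observation. Since $\mathbb EB_i=0$, the observations under $\mathbb P_0$ are i.i.d. within samples, with covariances $\Sigma_i^0$.

Under $\mathbb P_0$, the variable $z^{\mathsf T}Az-\operatorname{tr}A$ is the sum of two terms. One is a conditionally centred Gaussian quadratic form with conditional variance $2(1+o(1))|A|^2$. The other is $\langle A,B_i\rangle$, whose $L^4$ norm is $O(\sqrt{\vartheta_i})|A|$. Hence Assumption 1 holds with $s=4$. Also $\mathcal C_i=(1+o(1))(t_i^0)^2\mathcal C$ in the Loewner order, so Assumption 2 holds.

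**Step 4: second moments.** Fix a sample and drop the index $i$. In this step and the next, $n$ denotes its size. Let $\ell_B$ be the density of $N(0,I+B)$ relative to $N(0,I)$. For an independent copy $B'$ of $B$,
$$\int\ell_B\ell_{B'}\,dN(0,I)=\det(I-BB')^{-1/2}=:e^y .$$
Write $y=y_0+f$, where $y_0=\frac12\operatorname{tr}BB'=\vartheta\langle G,\mathcal CG'\rangle/|\mathcal C|$. The variable $y_0$ has mean zero, variance $\vartheta^2(1+o(1))$ and sub-exponential norm $O(\vartheta)$.

The gradient of $f$ in $G$ is
$$(\vartheta/|\mathcal C|)^{1/2}\,\mathcal J\sum_{k\ge1}B'(BB')^k .$$
By Lemma A.4, its norm on the conditioning set is at most $C\sqrt\vartheta\,(\varepsilon\vartheta^{1/6})^3=o(\vartheta)$. The same holds for the gradient in $G'$. A standard Gaussian measure conditioned on a convex set is a 1-Lipschitz image of the standard Gaussian measure (Caffarelli, 2000). Hence $f-\mathbb Ef$ has sub-Gaussian norm $o(\vartheta)$. It follows that
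$$\mathbb Ee^{\lambda y}=e^{\lambda\mathbb Ey}\{1+O(\vartheta^2)\}\qquad\text{for }\lambda\in\{1,-2\}.$$

Both expectations are at least one. With $\ell=\mathbb E_B\ell_B$, we have $\mathbb Ee^y=\int\ell^2\,dN(0,I)\ge1$. Expanding the determinant in exterior powers gives
$$\mathbb Ee^{-2y}=\mathbb E\det(I-BB')=\sum_{k=0}^p(-1)^k\big|\mathbb E\,{\wedge^k}B\big|^2\ge1,$$
because the odd terms vanish by symmetry.

Therefore $\mathbb Ey=O(\vartheta^2)$ and $\mathbb Ey^2\sim\vartheta^2$. Since $n\vartheta\to0$, Taylor's formula gives
$$\mathbb Ee^y-1=O(\vartheta^2),\qquad\mathbb E\{e^{ny}-1-n(e^y-1)\}=\nu\,\mathbb Ey^2+O(n^3\vartheta^3)\sim\beta^2. \tag{D.2}$$

**Step 5: the likelihood ratio of one sample.** Norms and probabilities in this step refer to $N(0,I)^{\otimes n}$. The densities under the mixed alternative and under $\mathbb P_0$ are
$$\Lambda=\mathbb E_B\prod_r\ell_B(z_r),\qquad\Lambda_0=\prod_r\ell(z_r).$$
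Both have the Hájek projection $\Lambda_1=1+\sum_r\{\ell(z_r)-1\}$. By (D.2),
$$\|\Lambda-\Lambda_1\|_2\sim\beta,\qquad\|\Lambda_0-\Lambda_1\|_2=O(n\vartheta^2)=o(\beta),\qquad\|\Lambda_0-1\|_2^2=O(\beta^2/n).$$

Define
$$S=\nu^{-1/2}|\mathcal C|^{-1}\sum_{r<r'}\big\langle\mathcal J(z_rz_r^{\mathsf T}),\mathcal J(z_{r'}z_{r'}^{\mathsf T})\big\rangle .$$
Then $\|S\|_2=1$, $\|S\|_4\le C$, and $S$ is orthogonal to $\Lambda_1$. By (D.1), $\mathbb E(S\Lambda)=\nu^{1/2}|\mathcal C|^{-1}\mathbb E|\mathcal JB|^2\sim\beta$. Expanding $\|\Lambda-\Lambda_1-\beta S\|_2^2$, we conclude that
$$\|\Lambda-\Lambda_0-\beta S\|_2=o(\beta).$$

On $\{\Lambda_0\ge1/2\}$, divide $\Lambda-\Lambda_0$ by $\sqrt\Lambda+\sqrt{\Lambda_0}$, which is bounded below and tends to $2$ in probability. The complement $\mathcal E$ has probability $O(\beta^2)$, and
$$\mathbb E(\sqrt\Lambda-\sqrt{\Lambda_0})^2\mathbf 1_{\mathcal E}\le\mathbb E|\Lambda-\Lambda_0|\mathbf 1_{\mathcal E}\le C\beta\,\mathbb P(\mathcal E)^{3/4}+o(\beta)\,\mathbb P(\mathcal E)^{1/2}=o(\beta^2).$$
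Since $S^2$ is uniformly integrable, we obtain
$$\big\|\sqrt\Lambda-\sqrt{\Lambda_0}-\beta S/2\big\|_2=o(\beta). \tag{D.3}$$

**Step 6: conclusion.** Let $\chi_i=2(\sqrt{\Lambda/\Lambda_0}-1)$ for sample $i$. By (D.3), under $\mathbb P_0$ these independent variables satisfy
$$\mathbb E_0\chi_i^2\sim\beta_i^2,\qquad\mathbb E_0\chi_i=-\tfrac14\mathbb E_0\chi_i^2,\qquad\mathbb E_0\chi_i^2\mathbf 1_{\{|\chi_i|>c\}}=o(\beta_i^2)\quad\text{for each }c>0 .$$
By Lindeberg's theorem, the full log-likelihood ratio
$$2\sum_i\log(1+\chi_i/2)=\sum_i\chi_i-\frac14\sum_i\chi_i^2+o_P(1)$$
converges in law to $N(-b'^2/2,b'^2)$.

By Step 3, a test of asymptotic level $\alpha$ has limiting size at most $\alpha$ under $\mathbb P_0$. The Neyman–Pearson lemma bounds its prior-averaged power by $\Phi(b'-z_\alpha)+o(1)$. By Step 2, the same bound holds for its infimum over $\mathcal A_b$. Now let $b'\downarrow b$.

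If $n\to\infty$, then $\|\Lambda_0-1\|_2=o(\beta)$. Steps 5 and 6 then apply with $\Lambda_0$ replaced by $1$, which proves the last assertion. ∎

## Appendix E. Proof of Theorem 3.1

The statistic $V_p$ is unchanged when one matrix is subtracted from every $W_{ir}$. With the new $Z_i$, we therefore have
$$\frac{q-1}2V_p=\sum_i\Big(1-\frac1q\Big)[Z,Z]_i-\frac1q\sum_{i\ne j}\langle\bar Z_i,\bar Z_j\rangle .$$
Since $\sum_i\gamma_i=0$, expansion gives $(q-1)(V_p-m_p)/2=L+Q$ exactly. The argument of Appendix C.1 applies with $R=0$. That argument used the second inequality of Assumption 1 only to bound $R$. ∎
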